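# Inverse stochastic resonance in the space-clamped Hodgkin–Huxley system with nearly shunting inhibition: proofs of bistability and of the inhibition of spiking by weak noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the space-clamped Hodgkin–Huxley (HH) neuron with its standard constants, a steady applied current, and Ornstein–Uhlenbeck synaptic conductances. We first prove that, for an interval of currents and small mean conductances, the noise-free system is bistable. A stable rest state coexists with an open set of states which spike for ever, and this set contains a periodic orbit. The proof uses explicit barriers and a finite list of numerical evaluations, with no singular limit.

We then treat noise acting mainly in an inhibitory conductance whose reversal potential lies slightly below the resting potential. For small noise amplitude $\sigma$, the long-term mean firing rate lies between $e^{-a'/\sigma^2}$ and $e^{-a/\sigma^2}$. Consequently, on an open set of input parameters and for a neuron which is initially spiking, the mean spike count in a long window has an arbitrarily deep minimum at a positive noise level. This is inverse stochastic resonance. If the two potentials coincide and only the inhibition is noisy, arbitrarily weak noise almost surely stops the spiking permanently.

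## 1 Introduction

Early computations with the equations of Hodgkin and Huxley (1952) indicated that a steady current can support both rest and repetitive firing (Cooley et al., 1965; Hassard, 1978; Rinzel and Miller, 1980). This bistability was found in squid axon by Guttman et al. (1980), and Paydarfar et al. (2006) showed that small noisy currents can switch the firing off.

Gutkin et al. (2009) and Tuckwell et al. (2009) discovered in simulations that the mean number of spikes passes through a minimum as the noise increases from zero. The effect is called inverse stochastic resonance (ISR). Tuckwell and Ditlevsen (2016) observed it with noise in the inhibitory conductance alone, and their model is the one studied here.

The accepted explanation is that escape from the spiking state is easier than escape from rest (Tuckwell and Jost, 2012; see also Luccioli et al., 2006). The closest recent work is that of Yamakou et al. (2026) on the FitzHugh–Nagumo model. They prove uniqueness of the invariant measure, compute the two escape barriers numerically, and use a two-state approximation. Ergodic theorems for stochastic HH systems (Höpfner et al., 2016) do not compare firing rates at different noise levels.

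There are two obstacles to a proof for the HH system. The first is the bistability itself. Troy (1978) obtained small periodic solutions by Hopf bifurcation, and large ones have been studied in singular limits (Rubin and Wechselberger, 2007). We know of no earlier proof that full-sized repetitive spiking coexists with stable rest at the standard constants. The second obstacle is the comparison of the escape barriers, since the boundary between the two behaviors appears to contain chaotic solutions (Guckenheimer and Oliva, 2002).

Section 3 removes the first obstacle by following a set of states through one whole spike. Section 4 removes the second for inhibition which is nearly shunting. A fluctuation of such a conductance can bring the cell to rest at bounded cost, but has almost no effect on a cell already at rest. The probabilistic tools are classical (Freidlin and Wentzell, 2012; Khasminskii, 2012).

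## 2 The model and the results

### 2.1 Description of model

With depolarization $V$ in mV, time in ms and unit capacitance, the equations are

$$\dot V=36n^4(-12-V)+120m^3h(115-V)+0.3(10-V)+\mu+g_e(V_E-V)+g_i(V_I-V),$$

$$\dot k=f_k(V,k)=\alpha_k(V)(1-k)-\beta_k(V)k,\qquad k=n,m,h.$$

The standard coefficients are listed in the Appendix. We write $r_k=\alpha_k+\beta_k$, $k_\infty=\alpha_k/r_k$ and $\mathbf X=(V,n,m,h)$. The conductances are

$$g_e=\bar g_e+\varepsilon Y_e,\qquad g_i=\bar g_i+Y_i,\qquad dY_j=-\frac{Y_j}{\tau_j}\,dt+\sigma\,dW_j,$$

where $W_e,W_i$ are independent standard Wiener processes. Thus the noise amplitudes are $\sigma_i=\sigma$ and $\sigma_e=\varepsilon\sigma$.

The constants $V_E$ and $\tau_e,\tau_i>0$ are arbitrary and fixed. The other inputs form the vector $\pi=(\mu,\bar g_e,\bar g_i,V_I,\varepsilon)$, with $\bar g_e,\bar g_i,\varepsilon\ge0$. The *noise-free system* is the one with $Y\equiv0$.

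A spike is an upcrossing of $V$ from below 20 to above 50. Let $N(T)$ be the number of spikes in $[0,T]$, and put $R_T(\sigma)=E[N(T)]/T$.

### 2.2 Statement of results

Let $\mu^*=9.837\ldots$ be the current for which the system without synaptic input has an equilibrium at $V=5.3$. With the other common leak potential, 10.6 mV, this current is $9.657\ldots$

**Theorem 1 (bistability).** *There are $\delta_1,T_0>0$ such that, if $|\mu-\mu^*|$, $|V_I-5.3|$, $\bar g_e$ and $\bar g_i$ are at most $\delta_1$, the noise-free system has:*

*(a) a linearly stable equilibrium;*

*(b) a nonempty open forward invariant set $\mathcal U$, in which every solution falls below $-6$ and then rises above $60$ during every time interval of length $T_0$;*

*(c) a periodic orbit in $\mathcal U$.*

Call $\pi_0$ a *shunting point* if $\varepsilon=0$ and the noise-free system has a linearly stable equilibrium with voltage equal to $V_I$, where $V_I<20$. For nearby $\pi$ this equilibrium continues to a point $\mathbf X^*(\pi)$ with voltage $V^*(\pi)$.

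**Theorem 2 (inhibition by weak noise).** *Let $\pi_0$ be a shunting point and let $a>0$. For every $\pi$ sufficiently near $\pi_0$ there are $\sigma_0,a'>0$ such that, for $0<\sigma\le\sigma_0$ and every initial state:*

*(a) $\limsup_{T\to\infty}R_T(\sigma)\le e^{-a/\sigma^2}$;*

*(b) if $V_I<V^*(\pi)$, then $\liminf_{T\to\infty}R_T(\sigma)\ge e^{-a'/\sigma^2}$;*

*(c) if $V_I=V^*(\pi)$ and $\varepsilon=0$, then almost surely $\mathbf X(t)\to\mathbf X^*(\pi)$ and only finitely many spikes occur.*

**Theorem 3 (inverse stochastic resonance).** *Let $\pi$ be sufficiently near $(\mu^*,0,0,5.3,0)$, with $V_I<V^*(\pi)$. Let $\mathbf X(0)\in\mathcal U$ and $Y(0)=0$. For every sufficiently small $\sigma_2>0$ and every $\eta\in(0,1)$ there is $\sigma_1\in(0,\sigma_2)$ such that, for all large $T$,*

$$R_T(\sigma_1)<\eta\,\min\{R_T(0),R_T(\sigma_2)\}.$$

*For these $T$, the minimum of $R_T$ on $[0,\sigma_2]$ is attained at an interior point.*

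The parameters in Theorem 3 include an open set with $\bar g_e,\bar g_i,\varepsilon>0$. They also include the case $\varepsilon=0$ of inhibitory noise alone.

## 3 Repetitive spiking without noise

### 3.1 Notation and the rest state

Until Section 3.6 we take $\mu=\mu^*$ and no synaptic input. Put

$$x=V+12,\quad z=115-V,\quad g=g(n)=0.3+36n^4,\quad y=120m^3h,\quad p=y/g,\quad \rho=h/g.$$

Then

$$\dot V=F=A-gx+yz,\qquad A=\mu^*+6.6=16.437\ldots,$$

and the box $[-12,115]\times[0,1]^3$ is forward invariant.

At $V=5.3$ the equilibrium has $(n,m,h)=(0.40105,0.09677,0.40780)$. Its eigenvalues solve

$$s+1.27569-\frac{5.2622}{s+3.29903}+\frac{0.50065}{s+0.19532}+\frac{0.05395}{s+0.13169}=0.$$

This is $s^4+a_1s^3+a_2s^2+a_3s+a_4=0$, with coefficients within $0.001$ of $4.902$, $1.023$, $1.679$ and $0.225$. Since

$$a_3/a_1+a_1a_4/a_3<1.01<a_2,$$

the Routh–Hurwitz criterion gives linear stability.

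We shall follow the solutions which start in

$$\Sigma=\{V=60,\ F\ge100,\ n\ge0.36,\ h\ge0.199,\ h+1.9n\ge1.133\}.$$

We repeatedly use the following barrier principle. A finite system of inequalities is preserved if, whenever one of them is an equality and the others hold, its time derivative points strictly inward.

The functions $E_1,\dots,E_{14}$ which arise below are explicit functions of one variable. Their positivity is verified in the Appendix.

### 3.2 The plateau

**Lemma 1.** *A solution starting in $\Sigma$ reaches $V=27$. At the first such time,*

$$n\ge0.676,\qquad h+n\ge0.73,\qquad \rho\le0.011,\qquad m\ge0.57.$$

*Proof. Step 1.* For $V\ge60$ we have $n_\infty\ge0.895$ and $\beta_h\le1.7r_n$. Hence $h(0.895-n)^{-1.7}$ does not decrease while $V\ge60$ and $n<0.895$. On $\Sigma$ it exceeds $0.93$, its minimum being at the corner $h=0.199$, $h+1.9n=1.133$.

Initially $p>72/55$, and $V$ cannot fall below 60 while $p\ge72/55$. Now

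$$\dot p/p\ge3(\alpha_m/m-r_m)-\beta_h-4(\alpha_n/n-r_n)_+ .$$

The right side is decreasing in $m$ and nondecreasing in $n$. At $V=60$ it exceeds $1.4$, $0.9$ and $0.04$ at the respective points

$$(m,n)=(0.637,0.36),\quad(0.744,0.55),\quad(0.807,0.59).$$

At these points it increases with $V\ge60$, because $\alpha_m'>0.09$, $\alpha_n'<0.01$, $\beta_h'<0.005$ and $|\beta_n'|<0.001$.

If $p=72/55$, the bound on $h$ gives $m\le0.637,\ 0.744,\ 0.807$ for $n\le0.55,\ 0.59,\ 0.61$ respectively. Thus $p$ can first fall below $72/55$ only when $n>0.61$ and $m>0.807$.

*Step 2.* Define $v(n)$, $m_0(n)$ and $h_0(n)$ by linear interpolation in the following table.

| $n$ | 0.61 | 0.635 | 0.655 | 0.67 | 0.676 |
|---|---|---|---|---|---|
| $v$ | 60 | 57 | 52 | 44 | 38 |
| $m_0$ | 0.805 | 0.86 | 0.885 | 0.873 | 0.846 |
| $h_0$ | 0.11 | 0.093 | 0.079 | 0.0675 | 0.0625 |

We claim that, while $n$ increases through this range,

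$$V\ge v,\qquad h\ge h_0,\qquad y\ge120m_0^3h_0.\tag{1}$$

Step 1 gives (1) when $n$ reaches $0.61$. If $n$ is in the range initially, then (1) holds because $V=60$, $h\ge0.199$ and $y>8$.

On each segment, and for all $V$ at least the value of $v$ at its right end,

$$f_m(V,m_0)-m_0'f_n(V,n)>0,\qquad f_h(V,h_0)-h_0'f_n(V,n)>0.\tag{2}$$

Indeed, both expressions are affine in $n$. At that lowest voltage, their values at the two ends exceed $0.005$ and $0.0005$ respectively. Both increase with $V$, as follows by differentiation, using $0.0087<\alpha_n'<0.01$ for $V\ge38$, $\alpha_m'>0.086$ for $V\ge52$, and the fact that $\alpha_h$ and $\beta_h'$ decrease.

The second inequality of (2) preserves $h\ge h_0$. At fixed $y=120m_0^3h_0$, the rate

$$\dot y/y=3(\alpha_m/m-r_m)+\alpha_h/h-r_h$$

is smallest at $h=h_0$, because $\alpha_m/m_0>\alpha_h/h_0$. So (2) also preserves the bound on $y$. The bound on $V$ is preserved because

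$$E_1=A-g(n)(v+12)+120m_0^3h_0(115-v)-v'f_n(v,n)>0.$$

Thus the solution reaches $n\ge0.676$ with $h+n>0.73$ before $V$ falls below 38.

*Step 3.* These two inequalities persist while $V\ge27$. For the first, $n_\infty(27)>0.69$. For the second, $f_h+f_n$ is positive at $V=27$ and increasing in $V\ge27$ at both $(n,h)=(0.676,0.054)$ and $(0.73,0)$.

Suppose that $V>27$ for ever. Then eventually $h<0.0415$ and $y<5$, while $g>7.8$, so eventually $V<39$. In turn, eventually $m<0.803$ and $y<2.6$, which forces $V<22$. This is a contradiction.

At the first time that $V=39$, Step 1 gives $m\ge0.8$, since $m_\infty(39)>0.8$. As $F\le0$ there,

$$\rho\le\frac{51}{120\cdot0.8^3\cdot76}<0.011.$$

Whenever $\rho\ge0.011$ we have

$$\dot\rho/\rho\le G(V,n):=\frac{\alpha_h}{0.396\,n^4}-r_h+4(r_n-\alpha_n/n)_+ .\tag{3}$$

The function $G$ is convex in $1/n$ and decreasing in $V\ge27$. Also $G(27,n)<-0.04$ for $n=0.626$ and $n=1$. Hence $\rho\le0.011$ persists until $V=27$.

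Finally, $m$ can fall to $0.578$ only when $V<28$. From then on $F<-80$ and $\dot m>-0.06$, so $V=27$ is reached with $m>0.57$. ∎

### 3.3 The downstroke

Put

$$\ell=-\log m,\qquad \omega=0.8\beta_m-0.64\alpha_m,\qquad m_1(V)=\frac1{1.64+0.2\beta_m/\alpha_m}.$$

The function $m_1$ is increasing, with $m_1(0)=0.1916\ldots$ and $m_1(27)<0.56$. The inequality $m\ge m_1(V)$ is equivalent to $\dot\ell\ge\omega$. For $V\le27$ we have $\omega>0.007$.

**Lemma 2.** *The solution next reaches, with $V\le27$ throughout, a state in which*

$$V\le0,\quad m=m_1(0),\quad n\ge0.626,\quad h+n\ge0.7134,\quad\rho\le0.0252.$$

*Proof.* We show that the following inequalities hold until $m=m_1(0)$:

$$n\ge0.676-0.03\ell,\quad h+n\ge0.73-0.01\ell,\quad \rho\le0.011e^{\ell/2},\quad m\ge m_1(V),\quad 88y\le39g-A.$$

They hold initially by Lemma 1 and because $F\le0$. The last one keeps $V\le27$. The first three are preserved because, on $[-12,27]$,

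$$E_2=f_n(V,0.676)+0.03\omega>0,\qquad E_3=f_h+f_n+0.01\omega>0,\qquad E_4=\omega/2-G(V,n)>0.$$

Since $E_3$ is affine in $(n,h)$, it suffices to check it at $(0.676,0.054)$, $(0.73,0)$, $(0.6262,0.0872)$ and $(0.7134,0)$. By convexity of $G$, it suffices to check $E_4$ at $n=0.626$ and $n=1$.

The third inequality gives $p\le1.32m^{5/2}$. The fourth is therefore preserved because, on $[0,27]$,

$$E_5=g(0.676+0.03\log m_1)\,(x-1.32m_1^{5/2}z)-A-\omega m_1/m_1'>0.$$

If the fifth is an equality, then $p\ge0.411$, so $m\ge0.627$, and also $1/h\le50.1m^3$. For $V\le27$ we have $\alpha_m\le1.237\beta_m$, $\alpha_h\le0.0204\beta_m$ and $\beta_n\le0.1\beta_m$. Using $\dot g\ge-4\beta_ng$, we obtain

$$\frac{d}{dt}\log\frac{y}{39g-A}\le\beta_m\left[3.711\left(\frac1m-1\right)-3+1.023m^3+0.432\right].$$

The bracket is convex in $m$ and negative at $0.627$ and at 1. So the fifth inequality is preserved.

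Since $\dot\ell>0.007$, the value $m_1(0)$ is reached. There $\ell<1.653$, which gives the stated bounds. ∎

### 3.4 The after-hyperpolarization

Measure time from the state in Lemma 2, and let $t_1$ be the first time at which $n=0.536$.

**Lemma 3.** *The time $t_1$ is finite. Up to that time:*

- *$n\ge0.626-0.081t$ and $h+n\ge0.712$;*
- *$V\le0$, with $V\le-4.6$ for $t\ge1/4$ and $V\le-6.7$ for $t\ge1/2$.*

*Moreover $m(1/2)>0.015$ and $m(t_1)<m_\infty(-6)$.*

*Proof.* The lower bounds on $n$ and $m(1/2)$ follow from $V\ge-12$. In particular $g\ge4.5$ for $t\le1/2$. On this interval, as long as $V\le0$,

$$m\le0.053+0.139e^{-4.22t},\qquad \rho\le0.0252e^{1.75t}.$$

The second bound follows from $\dot\rho\le\alpha_h/g+4\beta_n\rho$.

The resulting bound on $p=120m^3\rho$ is convex in $t$. Its values at $0$, $1/4$ and $1/2$ show that $p\le0.0215-0.065t$ on $[0,1/4]$, and $p\le0.005$ on $[1/4,1/2]$. Now $\dot x\le A-g(x-127p)$. Comparison with the linear equation in which $g=4.5$ and $x(0)=12$ gives a decreasing upper bound for $x$. This bound is below $7.4$ at $t=1/4$ and below $5.3$ at $t=1/2$.

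For $t\ge1/2$, while $V\le-6.7$,

$$m\le0.0234+0.0466e^{-5.94(t-1/2)}.$$

Hence $m\le0.07$, and $m\le0.039$ once $n\le0.57$. At $V=-6.7$ these bounds give

$$F\le A-5.3g+14604m^3<0\qquad\text{for } n\ge0.536.$$

So $V\le-6.7$ until $t_1$, which is therefore finite. Since $t_1>1.1$, we have $m(t_1)<0.025<m_\infty(-6)$.

Finally, $r_h<r_n$ here, so $\dot h+\dot n\ge\alpha_h+\alpha_n-r_n(h+n)$. When $h+n\le0.714$, this exceeds $-0.003$ for $V\le0$ and is positive for $V\le-4.6$. ∎

### 3.5 Recovery and the next upstroke

The solution must now pass the resting voltage without being captured. We prove a lower bound on its speed, together with a bound which expresses the lag of $m$ behind $m_\infty$.

Let $\Gamma(n)$ be the decreasing piecewise linear function through the following points $(n_k,h_k)$, with $\Gamma(n)=0.712-n$ for $n\ge0.626$.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
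| $n_k$ | .626 | .605 | .585 | .560 | .536 | .5173 | .4891 |
| $h_k$ | .086 | .108 | .1319 | .1639 | .1953 | .22 | .258 |

| $k$ | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|---|
| $n_k$ | .4613 | .4444 | .4299 | .4178 | .408 | .397 | .365 |
| $h_k$ | .296 | .3197 | .3404 | .3581 | .3728 | .3899 | .441 |

Define $u,\lambda,H,\nu$ as functions of $V$ by the next table. Each entry lists the coefficients of $1,d,d^2,d^3$, where $d$ is $V$ minus the left end of the interval.

| $V$ | $u$ | $\lambda$ | $H$ | $\nu$ |
|---|---|---|---|---|
| $[-6,-4]$ | 0, 1.4, −.275 | 0, .085 | .22, .038 | .51, −.028 |
| $[-4,0]$ | 1.7, .1545, −.028 | .17, .032, −.005 | .296, .0252, −.0015 | .454, −.0125 |
| $[0,5]$ | 1.87, −.094 | .218, −.0125 | .3731, .01343, −.00146 | .4, −.003 |
| $[5,10]$ | 1.4, −.066, .008, .0026 | .1555, −.0124, .0018, .00006 | .4037, 0, −.0016, .00005 | .384, .006 |
| $[10,20]$ | 1.595, .28, .14, −.0008 | .146, .011, .0072, −.0003 | .3699, −.012, .0007, −.00002 | .415, .007 |
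| $[20,60]$ | 17.595, 2.75, .056, −.00179 | .676, .071, −.00125 | .2999, −.0039, .000055, −.0000005 | .485, .0035 |

The functions $u$ and $\lambda$ are continuous, and $u>0$ for $V>-6$. From $V=5$ onward $H$ is nonincreasing, including at its jumps. Put $\lambda=0$ and $H=0$ for $V<-6$, and let

$$M=\frac{\alpha_m}{r_m+\lambda},\qquad J=120M^3Hz,\qquad n_-=0.365+0.005(4-V)_+ .$$

The function $M$ is increasing.

**Lemma 4.** *After $t_1$ the solution reaches $V=-6$. It then rises monotonically to $V=60$ and arrives in the relative interior of $\Sigma$.*

*Proof.* We propagate the inequalities

$$h\ge\Gamma(n)\ \ (\text{while }V\le5),\qquad n\ge n_-,\qquad m\ge\tfrac47M,\tag{4}$$

$$m\le M,\qquad F\ge u,\tag{5}$$

$$h\ge H,\qquad h+1.9n\ge1.134\qquad(\text{while }V\ge5).\tag{6}$$

By Lemma 3, the first inequality of (4) holds at $t=0$ and the other two hold at $t=1/2$. We impose them from those times. We impose (5) from the first time $t_2>t_1$ at which $V=-6$. At that time $m<M$ and $F\ge0=u$.

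*The bound $h\ge H$ for $-6\le V\le5$ after $t_2$.* If $h<H$, then (4) gives $n>\Gamma^{-1}(H)$, and (5) gives $yz<J$. This contradicts $F\ge u$, because

$$E_6=g(\Gamma^{-1}(H))\,x-A+u-J>0.$$

In particular (6) holds on arrival at $V=5$. Its second part follows from $n\ge0.365$ and $|\Gamma'|<1.9$.

*The inequalities (4).* For $n\ge0.626$, the bound $h\ge\Gamma(n)$ is in Lemma 3. Let $-b_k$ be the slope of the segment from $(n_k,h_k)$ to $(n_{k+1},h_{k+1})$. By Lemma 3 and the preceding paragraph, the solution can touch this segment only in the following ranges:

- $V\le0$ for $k=0$, and $V\le-4.6$ for $k=1$;
- $V\le-6.7$ for $k=2,3$;
- $V\le5$ with $H(V)\le h\le h_{k+1}$ for $k\ge4$.

Along the segment, $f_h+b_kf_n$ increases with $h$, since $r_n>r_h$. It therefore suffices that

$$E_7=f_h+b_kf_n>0$$

at the point of the segment with $h=h_k$ for $k\le3$, and with $h=\max(h_k,H(V))$ for $k\ge4$.

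The bound on $n$ is preserved for $V\ge4$ because $n_\infty(4)>0.38$. It is preserved for $V\le4$ because

$$E_8=f_n(V,n_-)+0.005\,(A-g(n_-)x)>0.$$

Since $g\ge0.93$ and $h\le1$, the lower bound on $m$ is preserved because

$$E_9=\tfrac74(r_m+\lambda)-r_m-\frac{M'}{M}\,(A-0.93x+22.4M^3z)>0.$$

The bound on $n$ also shows that $t_2$ is finite, since $n_\infty(-6)<0.24$.

*The inequalities (6).* These are preserved because

$$E_{10}=f_h(V,H)-uH'>0,\qquad E_{11}=f_h+1.9f_n>0.$$

Here $E_{11}$ is checked on the line $h+1.9n=1.134$ at the two ends $n=0.365$ and $h=H$.

*The inequalities (5).* At $m=M$ we have $\dot m=\lambda M$. So $m\le M$ is preserved because, for $V>-6$,

$$E_{12}=(r_m+\lambda)(uM'/M-\lambda)>0.$$

It remains to treat $F=u$. Put $\kappa=36n^4$. The inequality $4n^3\le3n^4/\nu+\nu^3$ gives

$$\dot\kappa\le c-b\kappa,\qquad c=36\alpha_n\nu^3,\quad b=4r_n-3\alpha_n/\nu.$$

Define

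$$B=3\lambda-r_h+b-\frac ux-\frac uz,\qquad \tilde B=B+\frac{\alpha_h}H,$$

$$S=uu'+\frac{u(A-u)}x+x(c+0.3b)-b(A-u).$$

We have $\dot F=-(g+y)F-x\dot\kappa+z\dot y$. When $F=u$ we also have $gx=A-u+yz$, and substitution gives

$$\frac d{dt}(F-u)\ge120zm^3\left[h\left(B+\frac{3\alpha_m}m-\frac{3\alpha_m}M\right)+\alpha_h\right]-S.\tag{7}$$

Let $E_{13}$ denote each of the two functions $B$ and $\frac{16}{31}(r_m+\lambda)-\tilde B$. Both are positive. Since $B>0$ and $m\le M$, we may replace $h$ by $H$ in (7). With $m=\theta M$, its first term then becomes

$$J\left[\theta^3\tilde B+3(r_m+\lambda)\theta^2(1-\theta)\right].$$

This is at least $J\tilde B$, because $3\theta^2/(1+\theta+\theta^2)\ge16/31$ for $4/7\le\theta\le1$. Hence $F\ge u$ is preserved, because

$$E_{14}=J\tilde B-S>0.$$

If $F=0$ at $t_2$, the same estimate gives $\dot F>0$. So $V$ leaves $-6$ upward and increases to 60. There $F>102$, $n\ge0.365$, $h\ge0.1999$ and $h+1.9n\ge1.134$, and all three gates lie in $(0,1)$. ∎

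### 3.6 Proof of Theorem 1

The set $\Sigma$ is nonempty and compact. It is also convex, because $F\ge100$ at $V=60$ can be written

$$(2592n^4+121.6-A)^{1/4}\le(6600m^3h)^{1/4},$$

with a convex left side and a concave right side.

Define the return time as the first time at which $V=60$ after $V$ has been negative. By Lemmas 1–4 it is finite on $\Sigma$. The voltage stays below 60 from its first passage through 27 until the return, and the return is transversal. The return time and the return map are therefore continuous in the initial state and in the parameters.

By compactness, under sufficiently small changes of the inputs the return map still sends $\Sigma$ into its interior, the return times remain bounded, and each loop goes below $-6$. Let $\mathcal U$ be the union of the forward orbits, for $t>0$, of the interior of $\Sigma$. This set is open by transversality, and it satisfies (b). Brouwer's theorem gives a fixed point of the return map, which proves (c). Part (a) follows from Section 3.1 and the implicit function theorem. ∎

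## 4 The inhibitory effect of noise

Fix a shunting point $\pi_0$. Let $|\pi-\pi_0|\le\delta\le\delta_0$, where $\delta_0$ is small. Put $\mathbf Z=(\mathbf X,Y)$ and $\tau=\max(\tau_e,\tau_i)$, and let $\mathcal L$ be the generator of $\mathbf Z$. Constants do not depend on $\sigma$, and they depend on $\delta$ only where this is indicated. Solutions exist for all time, since the voltage equation is linear in $V$ and the gates are bounded.

### 4.1 Recurrence and steering

Let $\Xi=\varepsilon Y_e+Y_i$. The voltage equation has the form

$$\dot V=-(\gamma+\Xi)V+O(1+|Y|),\qquad \gamma\ge0.3.$$

Choose $C_0$ so that

$$U=\tfrac12\log(1+V^2)-\varepsilon\tau_eY_e-\tau_iY_i+|Y|^2+C_0$$

is nonnegative. The terms linear in $Y$ cancel $\Xi$ at large $|V|$, and

$$\mathcal LU\le-0.3+\frac{C(1+|Y|)}{\sqrt{1+V^2}}-\frac2\tau|Y|^2+2\sigma^2.$$

For $\sigma\le0.2$, this is bounded above and is at most $-0.1$ outside a fixed compact set $\mathcal K$. By Dynkin's formula, the mean time to reach $\mathcal K$ is at most $10U(\mathbf Z(0))$, and

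$$E[U(\mathbf Z(t))]\le U(\mathbf Z(0))+Ct.\tag{8}$$

For a piecewise smooth path $\varphi$ on a fixed interval, with $\varphi(0)=Y(0)$, define its cost by

$$I(\varphi)=\frac12\int\sum_j(\dot\varphi_j+\varphi_j/\tau_j)^2\,dt.$$

The Cameron–Martin formula, with Jensen's inequality on a symmetric tube, gives

$$P(\sup|Y-\varphi|<\zeta)\ge\tfrac12e^{-I(\varphi)/\sigma^2}\tag{9}$$

for every $\zeta>0$ and all sufficiently small $\sigma$. How small $\sigma$ must be depends only on $\zeta$ and the interval.

### 4.2 Leaving the rest state

By linear stability there is a positive definite quadratic form $Q$ in $\mathbf X-\mathbf X^*(\pi)$ which decreases exponentially near the equilibrium in the noise-free system. The noise enters $\dot V$ through

$$\varepsilon Y_e(V_E-V)+Y_i(V_I-V).$$

Since $\varepsilon\le\delta$ and $|V_I-V^*(\pi)|\le C\delta$, this term is $O(|Y|(\sqrt Q+\delta))$. Hence there are $q,k,C>0$ such that, on $\{Q\le q\}$, we have $V<20$ and

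$$\dot Q\le-4kQ+2C|Y|(Q+\delta^2).\tag{10}$$

Put $K=\tau C^2/k$ and $\vartheta=1/(4K\tau)$, and define

$$\Theta=\log(Q+\delta^2)+K|Y|^2,\qquad \Theta_0=\log(2\delta^2)+4k\tau,$$

$$\mathcal D=\{Q\le\delta^2,\ K|Y|^2\le4k\tau\},\qquad a_\delta=\vartheta(\log q-\Theta_0).$$

Then $a_\delta\to\infty$ as $\delta\to0$, and we assume $a_\delta>1$.

**Lemma 5.** *For small $\sigma$, the process started in $\mathcal D$ stays in $\{\Theta<\log q\}$ for a time $t_{\rm rest}=e^{(a_\delta-1)/\sigma^2}$ with probability at least $1/2$.*

*Proof.* Let $\Phi=e^{\vartheta\Theta/\sigma^2}$. Use (10) and $2C|Y|\le k+C^2|Y|^2/k$. For $2K\sigma^2\le k$, Itô's formula gives

$$\mathcal L\Phi\le\frac{\vartheta}{\sigma^2}\,\Phi\left[2k-\frac{4kQ}{Q+\delta^2}-\frac K{2\tau}|Y|^2\right].\tag{11}$$

The bracket is positive only in $\mathcal D$, where $\Theta\le\Theta_0$. By Dynkin's formula and Markov's inequality, the probability of exit by time $t$ is at most

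$$(1+2k\vartheta t/\sigma^2)\,e^{-a_\delta/\sigma^2}.$$

At $t=t_{\rm rest}$ this tends to zero with $\sigma$. ∎

### 4.3 Returning to the rest state

**Lemma 6.** *There is a constant $a_0$, independent of $\delta$, such that for small $\sigma$ the mean time to reach $\mathcal D$ is at most*

$$10U(\mathbf Z(0))+C(\delta)e^{a_0/\sigma^2}.$$

*Proof.* First take $\pi=\pi_0$ and start in $\mathcal K$. Move $Y$ linearly to $(0,\Lambda)$ in unit time, hold it there for a time $T'$, and return it linearly to 0 in unit time. Since $V_I=V^*$,

$$\dot V=-(\gamma+Y_i)(V-V^*)+O(1).$$

Thus $V$ is bounded during the first stage, uniformly in $\Lambda$. During the second stage, $|V-V^*|\le C/\Lambda+Ce^{-\Lambda t}$. The gates relax at rates bounded away from zero. So for large $\Lambda$ and $T'$, the second stage ends as close to $\mathbf X^*$ as we please.

During the third stage, the control contributes $-2Y_i(V-V^*)^2\le0$ to the derivative of $|\mathbf X-\mathbf X^*|^2$. This distance therefore grows by at most a factor independent of $\Lambda$. We may thus fix $\Lambda$ and $T'$ so that all these paths end in $\{Q<q/4\}$. Their costs are bounded by some $a_0$.

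If $\delta_0$ is small, the same controls end in $\{Q<q/2\}$ for every $\pi$ under consideration. Continue them with $Y=0$ for a time long enough to give $Q<\delta^2/2$. This time depends on $\delta$, but it adds no cost.

By (9) and continuous dependence, each such attempt from $\mathcal K$ ends in $\mathcal D$ with probability at least $\frac12e^{-a_0/\sigma^2}$. By (8), an attempt together with the subsequent return to $\mathcal K$ has mean duration at most $C(\delta)$. The strong Markov property completes the proof. ∎

### 4.4 Proof of Theorem 2

Choose $\delta$ so that $a_\delta\ge a_0+2a+3$.

*(a)* Call the interval from an entrance to $\mathcal D$ until the next exit from $\{\Theta<\log q\}$ a resting period. During it, $V<20$. By Lemma 5, the mean number of resting periods begun by time $T$ is at most $2(T/t_{\rm rest}+1)$.

The exit points lie in a compact set. By Lemma 6, each interval between resting periods has conditional mean at most $e^{(a_0+1)/\sigma^2}$ for small $\sigma$. Hence

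$$\limsup_{T\to\infty}\frac1T\int_0^TP(V(t)\ge20)\,dt\le2e^{(a_0+2-a_\delta)/\sigma^2}\le2e^{-(2a+1)/\sigma^2}.$$

For $20\le V\le50$ we have $|\dot V|\le C(1+|Y|)$, so

$$N(T)\le C\int_0^T(1+|Y|)\,\mathbf 1_{\{V\ge20\}}\,dt.$$

The Cauchy–Schwarz inequality now gives (a) for small $\sigma$.

*(b)* Let $\Delta_V=V^*(\pi)-V_I>0$. Start in $\mathcal D$ and let $Y$ decay freely, which costs nothing. By (10), $\Theta$ decreases wherever $\Theta\ge\Theta_0$. So $Q$ stays below $q$ and tends to zero, uniformly over $\mathcal D$. After a fixed time, $V-V_I>\Delta_V/2$.

Now move $Y_i$ to a large negative value $-\Lambda$, quickly enough that $V-V_I>\Delta_V/4$ throughout, and hold it there. Then

$$\dot V\ge\Lambda\Delta_V/4-C>1$$

until $V=51$. These controls have cost at most some $a_1(\pi)$. By (9), an attempt of fixed duration from $\mathcal D$ produces a spike with probability at least $\frac12e^{-a_1/\sigma^2}$.

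By (8) and Lemma 6, an attempt and the following return to $\mathcal D$ have conditional mean duration at most $e^{(a_0+1)/\sigma^2}$. Optional stopping shows that the long-term mean number of attempts per unit time is at least the reciprocal of this quantity. This proves (b), with $a'=a_0+a_1+2$.

*(c)* In this case the noise vanishes at $\mathbf X^*(\pi)$, so (10) holds with $\delta$ replaced by 0. The calculation (11) gives

$$\mathcal L\Phi_0\le-\frac{2k\vartheta}{\sigma^2}\Phi_0,\qquad \Phi_0=\big(Qe^{K|Y|^2}\big)^{\vartheta/\sigma^2}.$$

Thus $e^{2k\vartheta t/\sigma^2}\Phi_0$, stopped when $Qe^{K|Y|^2}=q$, is a nonnegative supermartingale. Starting from $\mathcal D$, it is never stopped with probability at least $1-e^{-a_\delta/\sigma^2}\ge1/2$. On that event $Q\to0$. Otherwise the process returns to $\mathcal D$ almost surely, by Lemma 6, and the argument repeats. ∎

### 4.5 Proof of Theorem 3

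By Section 3.1, $(\mu^*,0,0,5.3,0)$ is a shunting point. Apply Theorem 2 with $a=1$, and let $\sigma_2\le\sigma_0$. Theorems 1 and 2 give

$$\liminf_{T\to\infty}R_T(0)\ge\frac1{T_0},\qquad \liminf_{T\to\infty}R_T(\sigma_2)\ge e^{-a'/\sigma_2^2},\qquad \limsup_{T\to\infty}R_T(\sigma_1)\le e^{-1/\sigma_1^2}.$$

The required inequality follows by taking $\sigma_1$ small.

For fixed Wiener paths, $V$ depends continuously on $\sigma$, uniformly on $[0,T]$. The count $N(T)$ is lower semicontinuous in the path. By Fatou's lemma, $R_T$ is lower semicontinuous and so attains its minimum on $[0,\sigma_2]$. The inequality excludes both end points. ∎

## 5 Discussion and conclusions

For the HH equations with their standard constants, we have proved that repetitive spiking coexists with stable rest, and that inhibitory conductance noise produces a minimum in the mean spike count. The cost of reaching rest stays bounded as the reversal potential approaches the resting potential, whereas the cost of leaving rest diverges. No description of the boundary between the two basins is needed.

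Theorem 2 does not use the numerical estimates of Section 3. It therefore gives ISR near any shunting point where deterministic repetitive spiking is known, including points with purely synaptic drive.

The results have the following limits.

- The unconditional Theorem 3 concerns drive by an applied current, small mean conductances, and $V_I$ just below rest. The size of the parameter neighborhood is not estimated. The values $\mu=0$, $V_I=-10$ used by Tuckwell and Ditlevsen (2016) are not covered.
- The minimum is that of the spike count in a long finite window, which is the quantity measured in their simulations. The long-term rate tends to zero with $\sigma$. We do not assert an interior minimum of the stationary rate, the stronger notion studied by Yamakou et al. (2026).
- The lower bound in Theorem 2(b) uses negative conductances, which the Ornstein–Uhlenbeck model permits.
- Theorem 1 gives an open set of spiking solutions, but not uniqueness or asymptotic stability of the periodic orbit.

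## 6 Appendix: coefficients and numerical inequalities

### Coefficients

$$\alpha_n=\frac{10-V}{100(e^{(10-V)/10}-1)},\qquad \alpha_m=\frac{25-V}{10(e^{(25-V)/10}-1)},\qquad \alpha_h=0.07e^{-V/20},$$

$$\beta_n=\tfrac18e^{-V/80},\qquad \beta_m=4e^{-V/18},\qquad \beta_h=\frac1{e^{(30-V)/10}+1}.$$

### Positivity of $E_1,\dots,E_{14}$

If $E''\le D$ on an interval of length at most $\Delta$, and $E\ge e$ at both ends, then $E\ge e-D\Delta^2/8$ throughout the interval.

In each row of the next table, the nodes are the multiples of $\Delta$ together with the end points and break points. Both one-sided values are used at a break point. The entry $e$ is a lower bound for the nodal values, and $D$ is a rough upper bound for $E''$ between nodes. Every row has $e>D\Delta^2/8$. For $E_1$, each of the four segments is rescaled to $[0,1]$.

The numbers come from evaluating the displayed formulas in ordinary decimal arithmetic. Neither numerical integration nor interval-arithmetic software is used in the proof.

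| Function | Range | $\Delta$ | $e$ | $D$ |
|---|---|---|---|---|
| $E_1$ | $[0,1]$ | 1 | 12 | 20 |
| $E_2$ | $[-12,27]$ | 1 | .001 | .001 |
| $E_3$ | $[-12,27]$ | 1 | .0006 | .001 |
| $E_4$ | $[-12,27]$ | 1 | .03 | .02 |
| $E_5$ | $[0,27]$ | 1 | 3.5 | 10 |
| $E_6$ | $[-6,5]$ | 1 | .15 | 1 |
| $E_7$ | as in Lemma 4 | 1 | .0002 | .001 |
| $E_8$ | $[-12,4]$ | 1 | .003 | .002 |
| $E_9$ | $[-12,20]$ | 1 | 1 | 1 |
| $E_9$ | $[20,60]$ | 5 | .25 | .05 |
| $E_{10}$ | $[5,20]$ | 1 | .00065 | .004 |
| $E_{10}$ | $[20,60]$ | 5 | .005 | .0015 |
| $E_{11}$ | $[5,60]$ | 5 | .005 | .001 |
| $E_{12}/(V+6)$ | $[-6,-4]$ | 1 | .02 | .1 |
| $E_{12}$ | $[-4,0]$ | 1 | .0059 | .04 |
| $E_{12}$ | $[0,10]$ | 1 | .0017 | .01 |
| $E_{12}$ | $[10,12]$ | 1 | .008 | .05 |
| $E_{12}$ | $[12,20]$ | 1 | .04 | .2 |
| $E_{12}$ | $[20,60]$ | 5 | .065 | .02 |
| $E_{13}$ | $[-6,20]$ | 1 | .25 | 1 |
| $E_{13}$ | $[20,60]$ | 5 | .12 | .02 |
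| $E_{14}$ | $[-6,-4]$ | .5 | .24 | 7 |
| $E_{14}$ | $[-4,0]$ | 1 | .04 | .3 |
| $E_{14}$ | $[0,8]$ | 1 | .03 | .2 |
| $E_{14}$ | $[8,10]$ | 1 | .11 | .6 |
| $E_{14}$ | $[10,20]$ | 1 | .42 | 2 |
| $E_{14}$ | $[20,60]$ | 5 | 14 | 3 |

The decisive inequality is $E_{14}>0$. Its rounded values on the six pieces are as follows.

| $V$ | $E_{14}$ |
|---|---|
| −6, −5.5, …, −4 | 5.65, 2.85, 1.20, .41, .25 |
| −4, −3, …, 0 | .497, .240, .095, .041, .059 |
| 0, 1, …, 5 | .103, .070, .043, .032, .045, .078 |
| 5, 6, …, 10 | .038, .038, .056, .116, .259, .54 |
| 10, 11, 12, 14, 16, 18, 20 | .43, .51, .86, 2.7, 6.2, 10.4, 13.1 |
| 20, 25, …, 60 | 14.6, 39, 67, 92, 111, 119, 112, 84, 26 |

For example, the smallest value occurs at $V=3$, where $J=1.9565$, $\tilde B=0.6768$ and $S=1.2920$. On $[2,4]$ we have

$$J\le2.75,\quad 0.33\le J'/J\le0.36,\quad(\log J)''<0,$$

$$0<\tilde B\le0.74,\quad\tilde B'\le-0.057,\quad\tilde B''\le0.002,\quad S''>0.$$

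The product rule then gives

$$E_{14}''\le2.75\,(0.36^2\cdot0.74-2\cdot0.33\cdot0.057+0.002)<0.17.$$

## References

Cooley, J., Dodge, F., Cohen, H., 1965. Digital computer solutions for excitable membrane models. J. Cell. Comp. Physiol. 66, 99–110.

Freidlin, M.I., Wentzell, A.D., 2012. Random Perturbations of Dynamical Systems, 3rd ed. Springer, Berlin.

Guckenheimer, J., Oliva, R.A., 2002. Chaos in the Hodgkin–Huxley model. SIAM J. Appl. Dyn. Syst. 1, 105–114.

Gutkin, B.S., Jost, J., Tuckwell, H.C., 2009. Inhibition of rhythmic neural spiking by noise: the occurrence of a minimum in activity with increasing noise. Naturwissenschaften 96, 1091–1097.

Guttman, R., Lewis, S., Rinzel, J., 1980. Control of repetitive firing in squid axon membrane as a model for a neuroneoscillator. J. Physiol. 305, 377–395.

Hassard, B., 1978. Bifurcation of periodic solutions of the Hodgkin–Huxley model for the squid giant axon. J. Theor. Biol. 71, 401–420.

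Hodgkin, A.L., Huxley, A.F., 1952. A quantitative description of membrane current and its application to conduction and excitation in nerve. J. Physiol. 117, 500–544.

Höpfner, R., Löcherbach, E., Thieullen, M., 2016. Ergodicity and limit theorems for degenerate diffusions with time periodic drift. Application to a stochastic Hodgkin–Huxley model. ESAIM Probab. Stat. 20, 527–554.

Khasminskii, R., 2012. Stochastic Stability of Differential Equations, 2nd ed. Springer, Berlin.

Luccioli, S., Kreuz, T., Torcini, A., 2006. Dynamical response of the Hodgkin–Huxley model in the high-input regime. Phys. Rev. E 73, 041902.

Paydarfar, D., Forger, D.B., Clay, J.R., 2006. Noisy inputs and the induction of on–off switching behavior in a neuronal pacemaker. J. Neurophysiol. 96, 3338–3348.

Rinzel, J., Miller, R.N., 1980. Numerical calculation of stable and unstable periodic solutions to the Hodgkin–Huxley equations. Math. Biosci. 49, 27–59.

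Rubin, J., Wechselberger, M., 2007. Giant squid-hidden canard: the 3D geometry of the Hodgkin–Huxley model. Biol. Cybern. 97, 5–32.

Troy, W.C., 1978. The bifurcation of periodic solutions in the Hodgkin–Huxley equations. Quart. Appl. Math. 36, 73–83.

Tuckwell, H.C., Ditlevsen, S., 2016. The space-clamped Hodgkin–Huxley system with random synaptic input: inhibition of spiking by weak noise and analysis with moment equations. arXiv:1604.04796.

Tuckwell, H.C., Jost, J., 2012. Analysis of inverse stochastic resonance and the long-term firing of Hodgkin–Huxley neurons with Gaussian white noise. Physica A 391, 5311–5325.

Tuckwell, H.C., Jost, J., Gutkin, B.S., 2009. Inhibition and modulation of rhythmic neuronal spiking by noise. Phys. Rev. E 80, 031907.

Yamakou, M.E., Krüger, T., Schulz-Baldes, H., 2026. Analysis of inverse stochastic resonance: effects of neural excitability and timescale separation. arXiv:2608.03454.
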